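# Learning Reliable Rules under Class Imbalance When No Rule Is Perfect

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many examples are needed to learn a rule with recall at least $1-\gamma$ and precision at least $1-\xi$ when the minority class has an unknown rate $p$. Diochnos and Trafalis solved this problem when the risk can be made arbitrarily small. We assume only that some hypothesis, in a class of VC-dimension $d$, meets both requirements with slack $\tau$. With $\alpha=\min\{\gamma,\xi\}$ and $\beta=\max\{\gamma,\xi\}$, we show that the sample complexity at confidence $1-\delta$ is
$$\Theta\left(\frac{\alpha}{p\tau^2}\left(d\ln\frac{e\beta}{\alpha}+\ln\frac1\delta\right)\right).$$
Thus no factor $\ln(1/p)$ is needed, and the larger of the two error levels enters only through a logarithm. The optimal rule randomizes its predictions. For deterministic rules we give the bound $\mathcal O\big(\frac{\beta}{p\tau^2}(d\ln\frac{e\alpha}{\tau}+\ln\frac1\delta)\big)$, and we show that it is optimal when $\gamma\le\xi$ and both $\tau$ and $p$ are small.

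## 1 Introduction

The sample complexity of *probably approximately correct (PAC)* learning has been studied for four decades. When the goal is low risk, it is now known up to constant factors, both when some hypothesis is perfect [11] and when none is [17].

Under *class imbalance*, however, low risk says little, and rules are judged by their *recall* and *precision*. Diochnos and Trafalis [9] added these two goals to the PAC model. Their main theorem first bounds the rate $p$ of the minority class from below, and then asks a PAC learner for a risk so small that both goals follow.

This approach needs an almost perfect hypothesis. Suppose instead that the best available rule has recall 98% and precision 80%, and that we want to come close to both numbers. Minimizing the risk does not achieve this, because it may give up recall in exchange for precision. Our work determines how many examples such a task requires.

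### 1.1 Related Work

Juba and Le [14] related recall and precision to the risk divided by $p$, and derived tight sample sizes for clean examples. Diochnos, Lin and Yu [8] extended [9] to random classification noise, again with a perfect hypothesis in the class. Aghbalou, Sabourin and Portier [2] bound the class-balanced risk as $p\to0$. Cohen et al. [6] study recall and precision for set-valued hypotheses learned from positive examples, which is a different model.

The two kinds of error are also separated in Neyman–Pearson classification [16, 20] and in reliable agnostic learning [15]. The standard statistical tool for such problems is constrained empirical risk minimization. Together with relative deviation bounds [5], it solves our problem with
$$\mathcal O\left(\frac{\beta}{p\tau^2}\left(d\ln\frac1{p\tau}+\ln\frac1\delta\right)\right)\tag{1.1}$$
examples. For the risk alone, Mathiasen, Qian and Zhivotovskiy [17] recently removed the corresponding logarithm, following progress in [12]. Their guarantee concerns a single objective and does not control recall and precision separately.

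We borrow several ideas. Lists that approximate each fixed hypothesis with high probability appear in [13]. Majorities of three go back to [19, 21], and we rely on the analysis of Rawal and Zhivotovskiy [18], which settled a conjecture from [1]. We also use chaining [10] and inverse sampling [7]. One step of our learner is in the spirit of Audibert's star algorithm [3], and our hard classes resemble those used against proper learners in [12].

### 1.2 Contributions and Organization of the Paper

Section 2 fixes the notation and states the known results that we use.

In Section 3 we prove our main result, Theorem 3.1. For classes of finite VC-dimension, it removes from the main theorem of [9] the assumption that the risk can be made arbitrarily small. Compared with (1.1), it replaces the factor $\beta$ by $\alpha$, and $\ln\frac1{p\tau}$ by $\ln\frac{e\beta}\alpha$. It also gives a bound for deterministic rules that is free of $\ln(1/p)$.

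In Section 4 we prove matching lower bounds. They show that randomized predictions help even when $\gamma=\xi$. In particular, the logarithm-free bound of [17] for deterministic rules does not extend from one objective to two.

Section 5 concludes with open questions. Our results concern sample size: the rules that we output need not belong to the hypothesis class, and we make no claim about running time. All proofs are in the supplementary material after the references.

## 2 Preliminaries

The minority class has label 1. We write $z_+=\max\{z,0\}$, $\vee$ for disjunction, and $\mathrm{Maj}$ for the majority of three Boolean functions. Constants hidden in asymptotic notation are absolute. Throughout, $0<\delta\le1/2$, and we make the usual measurability assumptions.

### 2.1 Learning with Imperfect Hypotheses

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC-dimension $d$, with $1\le d<\infty$. Examples are drawn i.i.d. from an arbitrary distribution $D$ on $\mathcal X\times\{0,1\}$ with $p=\mathbf{Pr}(y=1)>0$. Labels given by a target concept are a special case. We write $D\varphi$ for the expectation of a function $\varphi$, and $D_n\varphi$ for its average over $n$ examples.

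A *rule* is a function $f:\mathcal X\to[0,1]$, which predicts 1 on $x$ with probability $f(x)$. It is *deterministic* if its values are in $\{0,1\}$. Its loss $e_f(x,y)=|f(x)-y|$ is affine in $f$, and its *risk* is $De_f=\mathrm{FP}(f)+\mathrm{FN}(f)$, where
$$\mathrm{FP}(f)=D(e_f\mathbf 1_{y=0}),\qquad \mathrm{FN}(f)=D(e_f\mathbf 1_{y=1}).$$

### 2.2 Known Results

**Theorem 2.1 ([9, Theorem 3.2]).** *Let the labels come from a concept class that has a PAC learner $L$, and let $\gamma\le1/2$. With $\mathcal O(p^{-2}\ln\frac1{p\delta})$ examples one can find $p_b\in[p/8,p)$, except with probability $\delta/2$. Running $L$ with risk bound $\min\{\varepsilon,\gamma p_b,\xi p_b/2\}$ then gives risk at most $\varepsilon$, recall at least $1-\gamma$ and precision at least $1-\xi$, except with a further probability $\delta/2$.*

**Theorem 2.2 ([18, Proposition 2.2]).** *Let $\mathcal A$ be a family of sets of VC-dimension at most $d$, and let $Q$ be a distribution. Let $A$ be a deterministic map that assigns to each sample $S$ of size $m$ a set $A(S)\in\mathcal A$ disjoint from $S$. For independent $S,S'\sim Q^m$ and every integer $q\ge1$,*
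$$\big(\mathbf E\,[Q(A(S)\cap A(S'))^q]\big)^{1/q}\le 62400\,(d+q)/m.$$

**Theorem 2.3 ([22]; see also [5]).** *For a class of Boolean functions of VC-dimension at most $d$, with probability at least $1-e^{-t}$, every member $\varphi$ satisfies $|D\varphi-D_n\varphi|=\mathcal O(\sqrt{(d+t)/n})$.*

By Sauer's lemma, $\mathcal H$ induces at most $(ek/d)^d$ labelings on any set of at most $k$ instances, for $k\ge d$. Consequently, a fixed Boolean combination of a constant number of members of $\mathcal H$ ranges over a class of VC-dimension $\mathcal O(d)$; see [4]. We also use the following form of Bernstein's inequality.

**Lemma 2.1.** *Let $|\varphi|\le1$, $0<\eta\le1/2$ and $t>0$. With probability at least $1-4e^{-t}$,*
$$|D\varphi-D_n\varphi|\le\eta D_n|\varphi|+\frac{3t}{\eta n}.$$

## 3 Agnostic PAC Learning with High Recall and High Precision

**Definition 3.1 (Recall and Precision).** *For a rule $f$ that predicts 1 with positive probability,*
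$$\mathrm{Rec}_D(f)=1-\frac{\mathrm{FN}(f)}p,\qquad \mathrm{Prec}_D(f)=\frac{p-\mathrm{FN}(f)}{p-\mathrm{FN}(f)+\mathrm{FP}(f)}.$$

Fix $0<\gamma,\xi\le1/2$, put $\alpha=\min\{\gamma,\xi\}$ and $\beta=\max\{\gamma,\xi\}$, and let $0<\tau\le\alpha$.

**Definition 3.2 (Learning with Slack).** *A distribution $D$ has* slack $\tau$ *if some $h^*\in\mathcal H$ satisfies*
$$\mathrm{Rec}_D(h^*)\ge1-\gamma+\tau\quad\text{and}\quad\mathrm{Prec}_D(h^*)\ge1-\xi+\tau.$$
*A learner that is given $\gamma,\xi,\tau,\delta$* succeeds on $D$ with $m$ examples *if, with probability at least $1-\delta$, it draws at most $m$ examples and outputs a rule $f$ with $\mathrm{Rec}_D(f)\ge1-\gamma$ and $\mathrm{Prec}_D(f)\ge1-\xi$.*

### 3.1 Short Lists of Candidates

Approximating every hypothesis to accuracy $r$ can require about $(1/r)^d$ candidates. Since the relevant accuracy is proportional to $p$, this is the source of the factor $\ln(1/p)$ in (1.1). However, a candidate needs to imitate $h^*$ only where $h^*$ is correct, and this allows much shorter lists.

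So that we can under-sample later, we allow the distribution $Q$ below to produce a blank example $\bot$, on which every rule has loss 0.

**Lemma 3.1 (One-Sided Lists).** *There is a class $\mathcal G$ of deterministic rules, of VC-dimension $\mathcal O(d)$, with the following property. Given $0<r\le\min\{\rho,1\}$ and $\mathcal O((d+\ln\frac1\delta)/r)$ examples from $Q$, one can form a list $\mathcal L\subseteq\mathcal G$ with*
$$\ln|\mathcal L|=\mathcal O\left(d\ln\frac{e\rho}r+\ln\frac1\delta\right).$$
*For each fixed $h^*\in\mathcal H$ with $Qe_{h^*}\le\rho$, with probability at least $1-\delta$, some $g\in\mathcal L$ satisfies $Q(e_g-e_{h^*})_+\le r$.*

### 3.2 Controlling Two Costs at Once

Requirements on recall and precision are linear constraints on FP and FN. This leads to the following problem.

**Definition 3.3 (Two-Cost Problem).** *The learner is given two cost functions $a,b:\{0,1\}\to[0,1]$ of the label, where $a$ equals 1 on at least one label. It is also given $1\le u\le v$, $\sigma>0$ and $\theta$, with $0\le\theta\le u\sigma\le1$. For a fixed unknown $h^*\in\mathcal H$ with $D(ae_{h^*})\le\theta$ and $De_{h^*}\le v\sigma$, it must output, with probability at least $1-\delta$, a rule $f$ such that*
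$$D(ae_f)\le\theta+\sigma\quad\text{and}\quad D(be_f)\le D(be_{h^*})+\sigma.$$

**Proposition 3.1 (Randomized Rules).** *The two-cost problem can be solved with $\mathcal O\big(\frac u\sigma(d\ln\frac{ev}u+\ln\frac1\delta)\big)$ examples.*

The learner builds lists at geometrically increasing accuracy and mixes one candidate from each. Where a coarse candidate differs from $h^*$, it usually corrects a mistake of $h^*$, and this gain pays for the estimation error.

When $v$ is much larger than $u$, the sample is in general too small even to estimate $D(be_{h^*})$ within $\sigma$. The learner therefore also uses, with probability $1/u$, the disjunction of two candidates (when $a(0)=1$). If two candidates are hard to compare, then they cover different positive examples, so their disjunction misses fewer than either one.

**Proposition 3.2 (Deterministic Rules).** *The two-cost problem can be solved by a deterministic rule with $\mathcal O\big(\frac v\sigma(d\ln(eu)+\ln\frac1\delta)\big)$ examples.*

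Proposition 3.1 also bears on the risk, which is the case $b\equiv1$. The bound of [17] for excess risk $\sigma$ is $\mathcal O(\frac v\sigma(d+\ln\frac1\delta))$. Since $u\ln(ev/u)\le v$, our bound is never of larger order, and it is of smaller order when the mistakes of $h^*$ are mostly of one kind. The learner of [17], on the other hand, is deterministic and needs no input parameters.

### 3.3 Estimating the Minority Class Rate

The threshold $\theta$ that we need depends on $p$. We estimate $p$ by the standard method of waiting for a fixed number of positive examples; see [7].

**Lemma 3.2.** *For $0<\eta\le1$ there is a procedure that, with probability at least $1-\delta$, draws $\mathcal O(\frac1{\eta^2p}\ln\frac1\delta)$ examples and returns $\bar p\le1$ with $p\le\bar p\le(1+\eta)p$.*

With $\eta=1$ and $p_b=\bar p/4$, this lowers the pre-processing cost in Theorem 2.1 to $\mathcal O(\frac1p\ln\frac1\delta)$ for every learner $L$. Combining it with Section 3.2 gives our main result.

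**Theorem 3.1.** *Let $\mathcal H$ have VC-dimension $d$. Without any prior information on $p$:*

*(i) there is a learner that succeeds on every $D$ of slack $\tau$ with*
$$\mathcal O\left(\frac{\alpha}{p\tau^2}\left(d\ln\frac{e\beta}{\alpha}+\ln\frac1\delta\right)\right)\ \text{examples;}$$

*(ii) there is a learner that outputs deterministic rules and succeeds on every $D$ of slack $\tau$ with*
$$\mathcal O\left(\frac{\beta}{p\tau^2}\left(d\ln\frac{e\alpha}{\tau}+\ln\frac1\delta\right)\right)\ \text{examples.}$$

In the setting of Theorem 2.1 the slack can be taken proportional to $\alpha$. We record this special case for comparison; it also follows by combining Lemma 3.2 with [9] and [11, 17].

**Corollary 3.1.** *If $\inf_{h\in\mathcal H}De_h=0$, then with probability at least $1-\delta$, a total of $\mathcal O\big((d+\ln\frac1\delta)/\min\{\varepsilon,\gamma p,\xi p\}\big)$ examples gives a deterministic rule with risk at most $\varepsilon$, recall at least $1-\gamma$ and precision at least $1-\xi$.*

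## 4 Case Study: One Point per Group

We now show that Theorem 3.1 is tight on a simple family of classes. The domain consists of two points $x_+,x_-$ and $d$ groups of $K\ge4$ points each. Fix a label $s$. For $\omega\in\{1,\dots,K\}^d$, call point $\omega_i$ of group $i$ *special* and the other points of that group *ordinary*.

The hypothesis $h_\omega$ assigns $s$ to special points, $1-s$ to ordinary points, 1 to $x_+$, and 0 to $x_-$. The class $\mathcal H_{K,s}$ of all $h_\omega$ has VC-dimension $d$. Both bounds below hold even if the learner knows $p$.

**Theorem 4.1.** *Let $\gamma,\xi\le1/4$, $\tau\le\min\{\alpha,1/400\}$, $p\le1/2$ and $\delta\le1/8$. For some $K$ and $s$, any learner for $\mathcal H_{K,s}$ that succeeds with $m$ examples on every $D$ of rate $p$ and slack $\tau$ has*
$$m=\Omega\left(\frac{\alpha}{p\tau^2}\left(d\ln\frac{e\beta}{\alpha}+\ln\frac1\delta\right)\right).$$

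**Theorem 4.2.** *Suppose in addition that $\gamma\le\xi$, $\tau\le\gamma/(10d^2)$ and $p\le\tau/\gamma$. For some $K$, any such learner for $\mathcal H_{K,1}$ that outputs deterministic rules has*
$$m=\Omega\left(\frac{\beta}{p\tau^2}\left(d\ln\frac{e\alpha}{\tau}+\ln\frac1\delta\right)\right).$$

For example, fix $\gamma=\xi$ and $\delta$, and let $\tau$ and $p$ be small as in Theorem 4.2. Then the sample complexity is $\Theta(d/(p\tau^2))$ for randomized rules and $\Theta(d\ln(1/\tau)/(p\tau^2))$ for deterministic ones.

## 5 Conclusion

We determined, up to constant factors, how many examples are needed for high recall and high precision when no hypothesis is perfect and the minority rate is unknown. We also showed that deterministic rules can require more examples than randomized ones.

The exact sample complexity of deterministic rules outside the range of Theorem 4.2 remains open. Our lower bounds use random labels, so smaller samples may suffice when the labels are a function of the instance. It would also be useful to find natural classes for which our sample sizes can be attained in polynomial time.

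# Supplementary Material

## A Proofs of the Lemmas

**Proof of Lemma 2.1.** Apply Bernstein's inequality to $\psi=\varphi$ and to $\psi=|\varphi|$. Except with probability $4e^{-t}$, both satisfy
$$|D\psi-D_n\psi|\le\sqrt{\frac{2tD|\varphi|}n}+\frac{4t}{3n}\le\frac\eta2D|\varphi|+\frac{2t}{\eta n}.$$
The case $\psi=|\varphi|$ gives $D|\varphi|\le\frac43\big(D_n|\varphi|+\frac{2t}{\eta n}\big)$. Substitute this into the case $\psi=\varphi$. ∎

**Proof of Lemma 3.1.** Let $q=\lceil\ln(6/\delta)\rceil$, $m=\lceil C(d+q)/r\rceil$ and $k=\lceil2\rho m\rceil$, where $C\ge3$ is a large constant. Note that $k\ge d$.

Consider a sample $S$ of size $m$ and an $h\in\mathcal H$ with at most $k$ mistakes on $S$. For $i=1,2,3$, let $h_i\in\mathcal H$ minimize the number of mistakes on $S$, subject to agreeing with $h$ on every example of $S$ misclassified by one of $h_1,\dots,h_{i-1}$. Break ties by a fixed rule that depends only on $S$ and these constraints. Put $g_{S,h}=\mathrm{Maj}(h_1,h_2,h_3)$. This construction has two properties.

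* If $h$ is correct on an example of $S$ and some $h_i$ is wrong on it, then all later ones are correct on it. Hence $g_{S,h}$ is correct on every example of $S$ on which $h$ is correct.
* Each $h_i$ makes at most $k$ mistakes on $S$, because $h$ satisfies the constraints. Now $h_1$ is determined by $S$, then $h_2$ by the values of $h$ on at most $k$ points, and then $h_3$ by its values on at most $k$ further points. By Sauer's lemma, the set $\mathcal L_S$ of all $g_{S,h}$ has at most $(ek/d)^{2d}$ members.

Draw independent samples $S_1,S_2,S_3$ and let
$$\mathcal L=\{\mathrm{Maj}(g_1,g_2,g_3):g_i\in\mathcal L_{S_i}\}.$$
Its members are a fixed Boolean combination of nine hypotheses, which defines $\mathcal G$. We have $\ln|\mathcal L|\le6d\ln(ek/d)$ and $k/d=\mathcal O\big(\frac\rho r(1+\frac qd)\big)$. Since $d\ln(1+q/d)\le q$, the size bound follows.

Fix $h^*$. Let $A(S)=\{z:e_{g_{S,h^*}}(z)>e_{h^*}(z)\}$ if $h^*$ makes at most $k$ mistakes on $S$, and let $A(S)=\emptyset$ otherwise. By the first property, $A(S)$ is disjoint from $S$. It belongs to the family of sets $\{e_g>e_{h^*}\}$, where $g$ is a majority of three members of $\mathcal H$, and this family has VC-dimension $\mathcal O(d)$.

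For large $C$, Theorem 2.2 and Markov's inequality show that each of the three sets $A(S_i)\cap A(S_j)$, $i<j$, has mass at most $r/3$, except with probability $e^{-q}$. By the Chernoff bound, $h^*$ makes more than $k$ mistakes on $S_i$ with probability at most $e^{-\rho m/3}\le e^{-q}$. These six failure events have total probability at most $\delta$.

Outside them, $g=\mathrm{Maj}(g_{S_1,h^*},g_{S_2,h^*},g_{S_3,h^*})$ lies in $\mathcal L$. The set $\{e_g>e_{h^*}\}$ is covered by the three intersections, so its mass is at most $r$. ∎

**Proof of Lemma 3.2.** Let $N$ be the number of draws until the $k$-th positive example, where $k=\lceil C\eta^{-2}\ln(2/\delta)\rceil$. Apply Chernoff bounds to the number of positives among the first $\lfloor(1\pm\eta/3)k/p\rfloor$ draws. For large $C$ they give $|Np/k-1|\le\eta/3$, except with probability $2e^{-\Omega(\eta^2k)}\le\delta$. Return $\bar p=\min\{1,(1+\eta/3)k/N\}$, and use $(1+\eta/3)/(1-\eta/3)\le1+\eta$. ∎

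## B Proofs for the Two-Cost Problem

Both proofs use the following conventions.

* By exchanging the labels and complementing all rules, we may assume $a(0)=1$. Then $\mathrm{FP}(f)\le D(ae_f)$, and likewise on a sample.
* It suffices to achieve excess $\mathcal O(\sigma)$ in place of $\sigma$, assuming $u\ge16$. Indeed, we can then run the learner with $(Cu,Cv,\sigma/C)$ for a large constant $C$.
* If the learner must choose from an empty set, it outputs an arbitrary rule. This happens only on the failure events.

### B.1 Proof of Proposition 3.1

Let $\Lambda=d\ln(ev/u)+\ln(1/\delta)$ and $J=\lceil\log_4u\rceil$. For $0\le j\le J$ put
$$r_j=4^{-j}u\sigma,\qquad\eta_j=2^j/u,\qquad\delta_j=2^{-j-2}\delta.$$
Then $\sigma/4<r_J\le\sigma$ and $\sum_j\eta_j<4/\sqrt u\le1$. Define weights $w_j=\eta_j$ for $j<J$, and $w_J=1-\sum_{j<J}\eta_j$. They sum to 1, and
$$w_j\ge\eta_j,\qquad\sum_jw_jr_j\le3\sigma.\tag{B.1}$$

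**Step 1: the lists.** Apply Lemma 3.1 with $\rho=v\sigma$, accuracy $r_j$ and failure probability $\delta_j$. This gives lists $\mathcal L_j$ with $\ln|\mathcal L_j|=\mathcal O((j+1)\Lambda)$, and uses $\mathcal O((\Lambda+J)/\sigma)=\mathcal O(u\Lambda/\sigma)$ examples in total. Except with probability $\delta/2$, there are $g_j^*\in\mathcal L_j$ with
$$D(e_{g_j^*}-e_{h^*})_+\le r_j\quad\text{for all }j.\tag{B.2}$$

**Step 2: the estimates.** Draw $n=\lceil u\Lambda/\sigma\rceil$ fresh examples. For deterministic rules $g,k$, let
$$\varphi_{g,k}(x,y)=b(1)\,\mathbf 1_{y=1,\ g(x)=0,\ k(x)=1}.$$
Let $\Phi_0$ consist of the functions $ae_g$, $b(e_g-e_k)$ and $\varphi_{g,k}$, for $g,k\in\mathcal L_0$. For $j\ge1$, let $\Phi_j$ consist of $c(e_g-e_k)$ and $c|e_g-e_k|$, for $c\in\{a,b\}$, $g\in\mathcal L_j$ and $k\in\mathcal L_{j-1}$.

By Lemma 2.1 and a union bound, except with probability $\delta/2$, for all $j$ and all $\varphi\in\Phi_j$,
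$$|(D-D_n)\varphi|\le\frac{\eta_j}{12}D_n|\varphi|+\nu_j,\qquad\text{where }\nu_j=\frac{36\ln(4|\Phi_j|/\delta_j)}{\eta_jn}.\tag{B.3}$$
Here $\nu_j=\mathcal O((j+1)2^{-j}\sigma)$, so $\sum_j\nu_j=\mathcal O(\sigma)$. From now on we assume (B.2) and (B.3). For nonnegative $\varphi\in\Phi_j$, (B.3) implies
$$D_n\varphi\le2D\varphi+2\nu_j,\qquad D\varphi\le2D_n\varphi+\nu_j.\tag{B.4}$$

Let $\mathcal K=\{g\in\mathcal L_0:D_n(ae_g)\le4u\sigma+2\nu_0\}$. Since $D(ae_{g_0^*})\le\theta+r_0\le2u\sigma$, we have $g_0^*\in\mathcal K$. Write $\zeta_c(g)=(D-D_n)(ce_g)$. By (B.3), every $g\in\mathcal K$ satisfies
$$D_n(ae_g)=\mathcal O(u\sigma),\qquad D(ae_g)=\mathcal O(u\sigma),\qquad|\zeta_a(g)|=\mathcal O(\sigma).\tag{B.5}$$

**Step 3: scores of chains.** A *chain* is a tuple $\mathbf g=(g_0,\dots,g_J)\in\mathcal K\times\mathcal L_1\times\dots\times\mathcal L_J$. For $c\in\{a,b\}$ define
$$f_{\mathbf g}=\sum_{j=0}^Jw_jg_j,\qquad\pi_{\mathbf g}=\sum_{j=1}^J\frac{\eta_j}{12}|e_{g_j}-e_{g_{j-1}}|,\qquad S_c(\mathbf g)=D_n\big(c(e_{f_{\mathbf g}}+\pi_{\mathbf g})\big).$$
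We have
$$e_{f_{\mathbf g}}-e_{g_0}=\sum_{j\ge1}\Big(\sum_{i\ge j}w_i\Big)(e_{g_j}-e_{g_{j-1}}),$$
with coefficients in $[0,1]$. Hence (B.3) gives
$$\big|(D-D_n)\big(c(e_{f_{\mathbf g}}-e_{g_0})\big)\big|\le D_n(c\pi_{\mathbf g})+\mathcal O(\sigma).\tag{B.6}$$
In particular, every chain satisfies
$$D(ce_{f_{\mathbf g}})\le S_c(\mathbf g)+\zeta_c(g_0)+\mathcal O(\sigma).\tag{B.7}$$

For the chain $\mathbf g^*=(g_0^*,\dots,g_J^*)$ we claim that
$$S_c(\mathbf g^*)+\zeta_c(g_0^*)\le D(ce_{h^*})+\mathcal O(\sigma).\tag{B.8}$$
By (B.6), the left side is at most $D(ce_{f_{\mathbf g^*}})+2D_n(c\pi_{\mathbf g^*})+\mathcal O(\sigma)$. By (B.4), this is at most $D\big(c(e_{f_{\mathbf g^*}}+4\pi_{\mathbf g^*})\big)+\mathcal O(\sigma)$.

Put $z_j=e_{g_j^*}-e_{h^*}$. Since $\eta_j=2\eta_{j-1}$ and $\eta_j\le w_j$, we have pointwise
$$4\pi_{\mathbf g^*}\le\sum_{j\ge1}\frac{\eta_j}3(|z_j|+|z_{j-1}|)\le\sum_{j\ge0}w_j|z_j|.$$
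Therefore
$$e_{f_{\mathbf g^*}}+4\pi_{\mathbf g^*}\le e_{h^*}+\sum_jw_j(z_j+|z_j|)=e_{h^*}+2\sum_jw_j(z_j)_+.$$
By (B.1) and (B.2), the last term has expectation at most $6\sigma$. This proves (B.8).

**Step 4: the output.** By (B.5) and (B.8), $S_a(\mathbf g^*)\le\theta+C_1\sigma$ for an absolute constant $C_1$. Call a chain $\mathbf g$ *feasible* if $S_a(\mathbf g)\le\theta+C_1\sigma$. For $g\in\mathcal K$ let
$$G(g)=\max_{k\in\mathcal K}D_n\varphi_{g,k}.$$
The learner chooses a feasible chain $\mathbf g$ that minimizes $S_b(\mathbf g)-\frac{\eta_0}{12}G(g_0)$, and a rule $k\in\mathcal K$ that attains $G(g_0)$. It outputs
$$f=w_0\,(g_0\vee k)+\sum_{j\ge1}w_jg_j.$$

Recall that $w_0=\eta_0=1/u$. On negative examples, $e_f\le e_{f_{\mathbf g}}+\eta_0e_k$, and $\eta_0\mathrm{FP}(k)=\mathcal O(\sigma)$ by (B.5). On positive examples, $e_f=e_{f_{\mathbf g}}-\eta_0\mathbf 1_{g_0=0,\,k=1}$.

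**Step 5: the two costs.** For the cost $a$, feasibility, (B.5) and (B.7) give
$$D(ae_f)\le D(ae_{f_{\mathbf g}})+\mathcal O(\sigma)\le\theta+\mathcal O(\sigma).$$

For the cost $b$, observe that
$$b|e_{g_0}-e_{g_0^*}|\le\varphi_{g_0,g_0^*}+\varphi_{g_0^*,g_0}+ae_{g_0}+ae_{g_0^*}.$$
Hence (B.3) and (B.5) give
$$\zeta_b(g_0)\le\zeta_b(g_0^*)+\frac{\eta_0}{12}\big(G(g_0)+G(g_0^*)\big)+\mathcal O(\sigma).\tag{B.9}$$
Also, $D\varphi_{g_0,k}\ge G(g_0)/2-\nu_0$ by (B.4). It follows that
$$\begin{aligned}
D(be_f)&\le D(be_{f_{\mathbf g}})-\eta_0D\varphi_{g_0,k}+\mathcal O(\sigma)\\
&\le S_b(\mathbf g)+\zeta_b(g_0)-\tfrac{\eta_0}2G(g_0)+\mathcal O(\sigma)&&\text{by (B.7)}\\
&\le\big[S_b(\mathbf g)-\tfrac{\eta_0}{12}G(g_0)\big]+\tfrac{\eta_0}{12}G(g_0^*)+\zeta_b(g_0^*)+\mathcal O(\sigma)&&\text{by (B.9)}\\
&\le S_b(\mathbf g^*)+\zeta_b(g_0^*)+\mathcal O(\sigma)&&\text{by the choice of }\mathbf g\\
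&\le D(be_{h^*})+\mathcal O(\sigma)&&\text{by (B.8).}
\end{aligned}$$
∎

### B.2 Proof of Proposition 3.2

Now let $\Lambda=d\ln(eu)+\ln(1/\delta)$. We use five probabilistic statements and allow each one failure probability $\delta/5$.

**Step 1: two lists.** Lemma 3.1 with $(\rho,r)=(v\sigma,\sigma)$ gives a list $\mathcal L\subseteq\mathcal G$ with $\ln|\mathcal L|=\mathcal O(d\ln(ev)+\ln\frac1\delta)$. It contains a rule $g^*$ with $D(e_{g^*}-e_{h^*})_+\le\sigma$.

Let $Q$ be obtained from $D$ by replacing each positive example with $\bot$ with probability $1-1/v$. Then
$$Qe_{h^*}=\mathrm{FP}(h^*)+\mathrm{FN}(h^*)/v\le2u\sigma.$$
Lemma 3.1 for $Q$ with $(\rho,r)=(2u\sigma,\sigma)$ gives a list $\mathcal K$ with $\ln|\mathcal K|=\mathcal O(\Lambda)$. It contains a rule $k^*$ with
$$D\big((e_{k^*}-e_{h^*})_+\mathbf 1_{y=0}\big)\le\sigma,\qquad\mathrm{FN}(k^*)\le\mathrm{FN}(h^*)+v\sigma\le2v\sigma.$$

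The two lists use $\mathcal O(\Lambda/\sigma)$ examples. Our candidates are the rules $g\vee k$ with $g\in\mathcal L$ and $k\in\mathcal K$. The candidate $f^*=g^*\vee k^*$ satisfies $D(e_{f^*}-e_{h^*})_+\le2\sigma$.

**Step 2: the estimates.** Draw $n=\lceil v\Lambda/\sigma\rceil$ fresh examples, and write $\mathrm{FP}_n$ and $\mathrm{FN}_n$ for empirical values. Since $u\ln(ev)\le u\ln(eu)+v\le2v\ln(eu)$, Lemma 2.1 and union bounds give, for all candidates $f$ and all $k\in\mathcal K$,
$$|\mathrm{FP}(f)-\mathrm{FP}_n(f)|\le\frac{\mathrm{FP}_n(f)}{2u}+\mathcal O(\sigma),\tag{B.10}$$
$$|\mathrm{FN}(k)-\mathrm{FN}_n(k)|\le\frac{\mathrm{FN}_n(k)}{2v}+\mathcal O(\sigma).\tag{B.11}$$

Let $B_k=\{(x,1):k(x)=0\}$, so that $\mathrm{FN}(g\vee k)=\mathrm{FN}(k)\cdot D(e_g\mid B_k)$. Given which sample points fall in $B_k$, these $n\,\mathrm{FN}_n(k)$ points are i.i.d. from $D(\cdot\mid B_k)$. Apply Theorem 2.3 to them and to $\mathcal G$, with a union bound over $\mathcal K$ only. For all candidates this gives
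$$|\mathrm{FN}(g\vee k)-\mathrm{FN}_n(g\vee k)|\le|\mathrm{FN}(k)-\mathrm{FN}_n(k)|+\mathcal O\left(\sqrt{\mathrm{FN}_n(k)\Lambda/n}\right).\tag{B.12}$$
If no sample point falls in $B_k$, then (B.12) holds trivially.

**Step 3: the output.** By (B.11), $\mathrm{FN}_n(k^*)\le C_1v\sigma$ for an absolute constant $C_1$. Discard every $k$ that violates this bound. By (B.11) and (B.12), FN is now estimated within $\mathcal O(\sigma)$ for every remaining candidate.

Since $\mathrm{FP}(f^*)\le(u+2)\sigma$, (B.10) shows that $\mathrm{FP}(f^*)$ is also estimated within $\mathcal O(\sigma)$. Hence $D_n(ae_{f^*})\le\theta+C_2\sigma$ for an absolute constant $C_2$.

Among the remaining candidates $f$ with $D_n(ae_f)\le\theta+C_2\sigma$, output one that minimizes $D_n(be_f)$. It has $\mathrm{FP}_n(f)=\mathcal O(u\sigma)$, so by (B.10) its FP is estimated within $\mathcal O(\sigma)$. Both costs are combinations of FP and FN with coefficients in $[0,1]$. Therefore $D(ae_f)\le\theta+\mathcal O(\sigma)$ and
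$$D(be_f)\le D(be_{f^*})+\mathcal O(\sigma)\le D(be_{h^*})+\mathcal O(\sigma).\qquad∎$$

## C Proofs of Theorem 3.1 and Corollary 3.1

Here and in Section D, put
$$\gamma_0=\gamma-\tau,\qquad\xi_0=\xi-\tau,\qquad\kappa=\frac{\xi_0}{1-\xi_0}\le2\xi\le1.$$

**Proof of Theorem 3.1.** The slack assumption says that
$$\mathrm{FN}(h^*)\le\gamma_0p,\qquad\mathrm{FP}(h^*)+\kappa\,\mathrm{FN}(h^*)\le\kappa p.\tag{C.1}$$
It suffices to find a rule $f$ that satisfies both inequalities up to an additive $\tau p/2$. Such a rule has recall at least $1-\gamma$, so $T=p-\mathrm{FN}(f)\ge p/2$. It also has $\mathrm{FP}(f)\le\kappa T+\tau p/2\le(\kappa+\tau)T$, and hence
$$1-\mathrm{Prec}_D(f)\le\frac{\kappa+\tau}{1+\kappa+\tau}\le\xi_0+\tau=\xi.$$

Run Lemma 3.2 with $\eta=\tau/(8\alpha)$ and failure probability $\delta/2$. This uses $\mathcal O\big(\frac{\alpha^2}{p\tau^2}\ln\frac1\delta\big)$ examples, which is within both claimed bounds. Then set
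$$\sigma=\tau\bar p/8,\qquad u=16\alpha/\tau,\qquad v=24\beta/\tau.$$

The left sides in (C.1) correspond to the cost functions $(c(0),c(1))=(0,1)$ and $(1,\kappa)$. If $\gamma\le\xi$, let $a$ be the first and let $\theta=\gamma_0\bar p$. Otherwise, let $a$ be the second and let $\theta=\kappa\bar p$. In both cases $b$ is the other cost function.

We have $D(ae_{h^*})\le\theta\le2\alpha\bar p=u\sigma\le1$ and $De_{h^*}\le3\beta p\le v\sigma$, so this is a two-cost problem. Moreover, $\sigma\le\tau p/4$, and $\theta$ exceeds the corresponding right side in (C.1) by at most $2\alpha\eta p=\tau p/4$. Any solution therefore satisfies (C.1) up to $\tau p/2$.

Since $\sigma\ge\tau p/8$, Propositions 3.1 and 3.2, with failure probability $\delta/2$, give (i) and (ii). ∎

**Proof of Corollary 3.1.** Obtain $\bar p\in[p,2p]$ from Lemma 3.2, and let $\alpha'=\min\{\gamma,\xi,\varepsilon/(3\bar p)\}$. Apply Theorem 3.1(ii) with both levels equal to $\alpha'$ and with slack $\alpha'/2$. Any hypothesis of small enough risk provides this slack. Give each phase failure probability $\delta/2$. The output has $\mathrm{FN}\le\alpha'p$ and $\mathrm{FP}\le2\alpha'p$, so its risk is at most $\varepsilon$. ∎

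## D Proofs of the Lower Bounds

We may assume that the learner draws exactly $m$ examples, by stopping it if it asks for more. We give positive mass to only $\ell$ of the $d$ groups. The choice $\ell=d$ yields the term with $d$, and the choice $\ell=1$ yields the term with $\delta$. Both proofs use the following form of the methods of Fano and Le Cam [23].

**Lemma D.1.** *Let $K\ge4$, and let $D_\omega$, for $\omega\in\{1,\dots,K\}^\ell$, be distributions on a finite set such that changing $\omega_i$ affects only the examples in group $i$. Suppose that each group has a positive measure $R$ on its examples such that, for all $\omega$,*
$$\sum_{z\text{ in the group}}\frac{(D_\omega(z)-R(z))^2}{R(z)}\le\chi\le\frac14.$$
*Suppose that, for every $\omega$, an estimator using $m$ examples gets fewer than $\ell/8$ coordinates of $\omega$ wrong with probability at least $1-\delta$, where $\delta\le1/8$. Then $m\ge(\ln K)/(4\chi)$. If $\ell=1$, then also $m\ge\ln(1/\delta)/(24\chi)$.*

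*Proof.* For uniform $\omega$, the expected number of wrong coordinates is at most $\ell/4$. So there are an index $i$ and values of the other coordinates for which a uniform $\omega_i$ is missed with probability at most $1/4$. Fix them, and extend $R$ by $D_\omega$ outside group $i$. Let $|R|$ be its total mass. Using $\ln x\le x-1$,
$$\mathrm{KL}\big(D_\omega\,\|\,R/|R|\big)\le\sum_z\frac{D_\omega(z)^2}{R(z)}-1+|R|-1\le\chi.$$
Fano's inequality gives $\frac14\ge1-\frac{m\chi+\ln2}{\ln K}$. As $K\ge4$, the first claim follows.

Let $\ell=1$. We have $\sum_z(\sqrt{D_\omega(z)}-\sqrt{R(z)})^2\le\chi$, so any two of the distributions have Hellinger affinity at least $1-2\chi$. Le Cam's inequality gives $2\delta\ge\frac12(1-2\chi)^{2m}\ge\frac12e^{-8m\chi}$. Finally, $\ln\frac1{4\delta}\ge\frac13\ln\frac1\delta$. ∎

Put $\Delta=40\tau p$ and $\kappa'=\xi/(1-\xi)\le1/3$. In both constructions $D_\omega$ has rate $p$, and
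$$\mathrm{FP}(h_\omega)=F_0:=\kappa(1-\gamma_0)p,\qquad\mathrm{FN}(h_\omega)=F_1:=\gamma_0p.$$
By (C.1), $D_\omega$ then has slack $\tau$. Call a rule *good* if it has recall at least $1-\gamma$ and precision at least $1-\xi$. Since $\kappa'-\kappa\le2\tau$, a good rule $f$ satisfies
$$\mathrm{FN}(f)-F_1\le\tau p,\qquad(\mathrm{FP}(f)-F_0)+\kappa'(\mathrm{FN}(f)-F_1)\le2\tau p.\tag{D.1}$$

### D.1 Proof of Theorem 4.1

Let $w=1+\kappa'\in[1,4/3]$. The *weight* of an example is its probability if it is negative, and $w$ times its probability if it is positive. Let $W(f)=\mathrm{FP}(f)+w\,\mathrm{FN}(f)$. Adding the inequalities in (D.1) shows that a good rule has $W(f)-W(h_\omega)\le3\tau p$.

Let $B_0=F_0$ and $B_1=wF_1$, both of which are at most $p/3$. Choose $s$ with $B_s\ge B_{1-s}$. Since $B_0+\Delta=\Theta(\xi p)$ and $B_1+\Delta=\Theta(\gamma p)$,
$$B_{1-s}+\Delta=\Theta(\alpha p),\qquad B_s+\Delta=\Theta(\beta p).\tag{D.2}$$

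**The distributions.** We distinguish two cases.

* If $B_s\ge8\Delta$, let $\lambda=B_{1-s}/8$, $\mu=\lambda+\Delta$ and $K=\lfloor B_s/\mu\rfloor\ge4$.
* Otherwise, let $\lambda=\mu=0$ and $K=4$.

In both cases $\ln K=\Omega(\ln(e\beta/\alpha))$, by (D.2). In each of the $\ell$ groups, assign the following weights.

| Point | Label $1-s$ | Label $s$ |
|---|---|---|
| special | $\lambda/\ell$ | $(\lambda+\Delta)/\ell$ |
| ordinary | $(\mu+\Delta)/\ell$ | $\mu/\ell$ |

Within the groups, the mistakes of $h_\omega$ have total weight $\lambda\le B_{1-s}$ on label $1-s$, and $(K-1)\mu\le B_s$ on label $s$. We can therefore give $(x_+,0)$ and $(x_-,1)$ nonnegative masses that make $\mathrm{FP}(h_\omega)=F_0$ and $\mathrm{FN}(h_\omega)=F_1$. Give $(x_+,1)$ and $(x_-,0)$ the masses that bring the two labels to totals $p$ and $1-p$. None of these four masses depends on $\omega$.

We check that the last two masses are nonnegative. The *margin* of a point $x$ is the weight of $(x,h_\omega(x))$ minus the weight of $(x,1-h_\omega(x))$.

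* The points that $h_\omega$ labels 1 have total margin $w(p-F_1)-F_0\ge p/3$.
* The points that it labels 0 have total margin $1-p-F_0-wF_1\ge p/3$.
* Every group point has margin $\Delta/\ell$, so the groups contribute at most $(K-1)\Delta\le\max\{B_s,3\Delta\}\le p/3$ to either total.

Thus $x_+$ and $x_-$ have nonnegative margins. In particular all masses are nonnegative, and $D_\omega$ is a distribution.

**A good rule reveals $\omega$.** For every rule $f$,
$$W(f)-W(h_\omega)=\sum_x\mathrm{margin}(x)\,|f(x)-h_\omega(x)|.$$
Estimate $\omega_i$ by a point of group $i$ where $f$ is most likely to predict $s$. If this estimate is wrong, the values of $|f-h_\omega|$ at that point and at the special point sum to at least 1. The group then contributes at least $\Delta/\ell$. So a good rule gives at most $3\tau p\ell/\Delta<\ell/8$ wrong coordinates.

**The value of $\chi$.** In the first case, let $R$ give every point of the group the masses of an ordinary point. It differs from $D_\omega$ on a single example, and we may take
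$$\chi=\frac{4\Delta^2}{\ell(\lambda+2\Delta)}.$$
In the second case, let $R$ give weight $\Delta/\ell$ to each of the eight examples of the group, and take $\chi=4\Delta/\ell$. Here $\alpha=\mathcal O(\tau)$, by (D.2).

In both cases $\chi\le4\Delta\le1/4$ and $\chi=\mathcal O(p\tau^2/(\ell\alpha))$. Lemma D.1, applied with $\ell=d$ and with $\ell=1$, completes the proof. ∎

### D.2 Proof of Theorem 4.2

Now $\alpha=\gamma$ and $\beta=\xi$. Let $s=1$ and $K=\lfloor\gamma_0/(2d\tau)\rfloor$. Since $\tau\le\gamma/(10d^2)$, we have $K\ge4$ and $\ln K=\Omega(\ln(e\alpha/\tau))$. Also, $F_0\ge\frac34\xi_0p\ge2d\tau p$.

**The distributions.** In each of the $\ell$ groups, assign the following probabilities.

| Point | Label 0 | Label 1 |
|---|---|---|
| special | $F_0/\ell$ | $2\tau p$ |
| ordinary | $(F_0+\Delta)/\ell$ | $2\tau p$ |

The point $x_+$ has positive mass $p-F_1-2\ell\tau p\ge0$ and no negative mass. The point $x_-$ has positive mass $F_1-2\ell(K-1)\tau p\ge0$ and all the remaining negative mass.

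The negative mass in the groups is at most $K(F_0+\Delta)\le\frac{\gamma}{2\tau}\cdot\frac p2\le\frac14$. Since $p\le1/10$, the example $(x_-,0)$ has mass at least $1/2$. By construction, $\mathrm{FP}(h_\omega)=F_0$ and $\mathrm{FN}(h_\omega)=F_1$.

**A good deterministic rule reveals $\omega$.** Such a rule $f$ has $\mathrm{FP}(f)\le\kappa'p<1/2$, so $f(x_-)=0$. Suppose that it predicts 1 on $j$ points of the $\ell$ groups, of which $j'$ are ordinary. Then
$$\mathrm{FN}(f)-F_1\ge-2(j-\ell)\tau p,\qquad\mathrm{FP}(f)-F_0=\frac{(j-\ell)F_0+j'\Delta}\ell.$$
Because $j$ is an integer, the first inequality in (D.1) forces $j\ge\ell$. The second gives
$$(j-\ell)\left(\frac{F_0}\ell-2\kappa'\tau p\right)+\frac{j'\Delta}\ell\le2\tau p.$$
The first term is nonnegative, so $j'\le\ell/20$. Since $j\ge\ell$, the rule omits at most $j'$ special points. Hence $f$ agrees with $h_\omega$ on all but at most $\ell/10$ groups, and it identifies $\omega_i$ in each group where they agree.

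**The value of $\chi$.** Let $R$ give every point of a group the masses of an ordinary point. Then
$$\chi=\frac{\Delta^2}{\ell(F_0+\Delta)}=\mathcal O\left(\frac{p\tau^2}{\ell\beta}\right),$$
and $\chi\le\Delta\le1/4$. Lemma D.1, applied with $\ell=d$ and with $\ell=1$, completes the proof. ∎
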